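\documentclass[aps,prx,a4paper,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand*\eye{{\normalfont\openone}}
\newcommand*\prob[1]{\mathbb{P}\left[{#1}\right]}
\newcommand*\E{\mathbb{E}}
\newcommand*\dyad[1]{{\ket{#1}\!\!\bra{#1}}}
\newcommand*\ip[2]{\langle #1,#2\rangle}
\renewcommand*\vec\boldsymbol
\DeclareMathOperator\tr{tr}
\DeclarePairedDelimiter\abs\lvert\rvert
\DeclarePairedDelimiter\norm\lVert\rVert
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Tight radii for user-friendly confidence regions:\\
a constant factor can save exponentially many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The confidence regions of de Gois and Kleinmann are ellipsoids centred at the linear-inversion estimate of a quantum state. We show that reducing their radius by a constant factor can change the exponential growth rate of the sample cost, and we determine the best rates. Consider their ellipsoid $C_B$ for $q$ qubits measured in uniformly random Pauli bases, at a fixed confidence level of at least $90\%$. Take two states whose marginals differ by a constant in mean square, as in all of their benchmarks. The number of samples needed before the two regions have no state in common is $\Theta(3^q)$ with the original radius, $\Theta((21/8)^{q/2})$ with the best data-independent radius, and $\Theta((3/2)^q)$ with the best data-dependent radius. The lower bounds cover every valid radius of the respective kind, with the centre and shape unchanged. For local SIC measurements the middle base is $\sqrt3$. Up to polynomial factors, the same rates govern the certification of genuine multipartite entanglement in noisy W states. For 2-design measurements, the states inside the tightened sphere $C_A$ form a region with optimal single-copy sample cost in trace norm, for all ranks at once.
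\end{abstract}

\maketitle

\section{Introduction}

A tomography experiment supports a claim about a quantum state when every state in its confidence region has the claimed property. The size of the region therefore decides how long the experiment has to run. Rigorous regions have been built from likelihoods \cite{christandl,kohout}, from polytopes \cite{wang} and from matrix concentration inequalities \cite{guta}, and Ref.~\cite{almeida} introduced tests for comparing them.

De Gois and Kleinmann \cite{degois} constructed two particularly simple regions, a sphere $C_A$ and an ellipsoid $C_B$. Both apply to any measurement, and their radius comes from a vector Bernstein inequality. In their simulations, $C_B$ competes with the spectral-norm region of Ref.~\cite{guta} and tends to overtake it on larger systems. The authors close by raising the question of sharper constants in the inequality, from which they expect small savings.

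Here we determine what sharper constants can achieve. For the measurements that we study, the radius can indeed shrink only by a factor set by the confidence level. The effect on the sample cost is nevertheless exponential. The reason is that in high dimension the estimate lies far outside the state space, at an almost deterministic distance from the true state. An ellipsoid with the right radius only grazes the state space, while one that is larger by a fixed percentage cuts deep into it. In the distinguishing benchmarks of Ref.~\cite{degois}, the base of the exponential cost falls from $3$ to $\sqrt{21/8}\approx1.62$ for a radius fixed in advance, and to $3/2$ for a radius computed from the data. We prove that neither base can be lowered by any other choice of the radius.

Several of our ingredients have a history. Confidence balls based on unbiased estimates of the squared error go back to nonparametric statistics \cite{li,robins}. The closest work is by Carpentier, Eisert, Gross and Nickl \cite{carpentier}. They use this idea to obtain rank-adaptive regions for sub-Gaussian designs and Pauli observables, in the latter case up to logarithmic factors. Their Hilbert--Schmidt balls are centred at a low-rank estimate obtained from a separate sample, whereas we keep the linear estimate and do not split the data. It is also known that positivity alone can regularise a reconstruction \cite{kalev,guta,zhao}. Our contribution is to show how this effect depends on the radius, with exact rates and matching lower bounds.

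\section{State tomography and confidence regions}

We measure $N$ independent copies of a state $\rho$ in dimension $d\ge2$ with one tomographically complete measurement $(E_a)_a$ that has finitely many outcomes. If there are several settings, one is drawn at random for each copy. Let $M\colon\rho\mapsto(p_a)_a$, with $p_a=\tr(E_a\rho)$, be the measurement map, and let the Hermitian operators $Z_a$ be the columns of its pseudoinverse. The observed frequencies $f_a$ give the unbiased estimate $\hat\rho=\sum_af_aZ_a$.

Both regions of Ref.~\cite{degois} have the form $\set{\omega|\norm{\omega-\hat\rho}\le\epsilon\sigma}$ with $\sigma=\max_a\norm{Z_a}$. The norm comes from an inner product $\ip\cdot\cdot$. For $C_A$ it is the Hilbert--Schmidt norm. For $C_B$ it is $\norm{MA}_2$, or any multiple of it. At confidence level $1-\delta$,
\begin{equation}\label{eq:original}
 N\epsilon^2=2\log(8/\delta)\,\big(\sqrt u+\sqrt{u+1}\big)^2,
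 \qquad u=\frac{2\log(8/\delta)}{9N}.
\end{equation}

We keep the centre and the norm, and write a general radius as
\begin{equation}\label{eq:region}
 C(\tau)=\Set{\omega|N\norm{\omega-\hat\rho}^2\le\hat\sigma^2+\tau},
 \qquad \hat\sigma^2=\sum_af_a\norm{Z_a}^2 .
\end{equation}
We call $\tau$ the \emph{slack}. A rule for choosing it is \emph{valid} if $\prob{\rho\in C(\tau)}\ge1-\delta$ for every state $\rho$ and every $N$. The rule is \emph{data-independent} if $\tau$ depends only on the measurement, $N$ and $\delta$.

Our examples are the Pauli-bases measurement and the local symmetric informationally complete (SIC) measurement on $q$ qubits, as well as structured measurements, that is, projective 2-designs. In these cases all $Z_a$ have the same norm, so that $\hat\sigma=\sigma$ and $N\epsilon^2=1+\tau/\sigma^2$. Equation~\eqref{eq:original} then corresponds to a slack of order $\sigma^2$.

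\section{Tightening the confidence regions}

The slack only has to absorb the fluctuations of the squared error. These are governed by
\begin{equation}\label{eq:phi}
 \Phi=\max_\rho\Phi(\rho),\qquad
 \Phi(\rho)=\sum_{a,b}p_ap_b\ip{Z_a}{Z_b}^2 .
\end{equation}
For every measurement, the slack
\begin{equation}\label{eq:tight}
 \tau_\delta=\sqrt{2\Phi(1-\delta)/\delta}
\end{equation}
is valid (Theorem~\ref{thm:valid}). For the schemes in Table~\ref{tab:phi} we have $\sqrt\Phi=o(\sigma^2)$ as the dimension grows. At fixed $\delta$, Eq.~\eqref{eq:tight} thus replaces the constant $2\log(8/\delta)$ by $1+o(1)$, and no smaller leading constant is valid.

\begin{table}[h]
\begin{tabular}{lccc}\toprule
 & region & $\sigma^2$ & $\Phi$\\\midrule
 Pauli bases & $C_A$ & $5^q$ & $(15/2)^q$\\
 Pauli bases & $C_B$ & $4^q$ & $(14/3)^q$\\
 local SIC & $C_A$ & $5^q$ & $9^q$\\
 local SIC & $C_B$ & $4^q$ & $(16/3)^q$\\
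 structured & $C_A$ & $\;d^2+d-1\;$ & $\le2d(d+1)$\\\bottomrule
\end{tabular}
\caption{Constants for the tightened regions (Appendix~\ref{ap:constants}). The norm of $C_B$ is scaled as in Eq.~\eqref{eq:bnorm}.}
\label{tab:phi}
\end{table}

For $C_B$ with Pauli bases we also find the exact second-order term. Fix $\delta<1/2$ and let $z_\delta$ be the $1-\delta$ quantile of the standard normal distribution. For $q\to\infty$ and $N\ge(3/2)^q/21$, the smallest valid data-independent radius satisfies (Theorem~\ref{thm:exact})
\begin{equation}
 N\epsilon^2=1+\big(\sqrt2\,z_\delta+o(1)\big)\,(7/24)^{q/2}.
\end{equation}

A radius that depends on the data can follow the fluctuations of the error. For $C_B$ with either of the two qubit measurements, the region
\begin{equation}\label{eq:adaptive}
 \norm{\omega-\hat\rho}^2\le\min_{\text{states }\omega'}\norm{\omega'-\hat\rho}^2+\frac{4w}\delta,
 \qquad w=\frac{2^q}N\Big(32+24\sqrt{N(2/3)^q}\Big),
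\end{equation}
is valid, in the normalisation of Table~\ref{tab:phi} (Theorem~\ref{thm:main}). The minimiser in Eq.~\eqref{eq:adaptive} is a weighted projected least-squares estimate of the type studied in Ref.~\cite{zhao}. It serves only to set the radius.

\section{Usage}

The region $C(\tau_\delta)$ is reported in the same way as the original one and enters a convex programme through the same conic constraint. The only new input is $\Phi$, and any upper bound on it may be used. For a general measurement one can take the largest eigenvalue of $\sum_{a,b}\ip{Z_a}{Z_b}^2E_a\otimes E_b$.

Since $\Phi\le\sigma^4$ and $1+\sqrt{18}<2\log80$, at $90\%$ confidence the new region lies inside the original one for every measurement and every $N$. For $C_B$ on six qubits with Pauli bases, $N\epsilon^2$ drops from more than $8.76$ to $1.11$, and the slack drops by a factor above $70$. On ten qubits this factor exceeds $850$. For very small $\delta$, the original radius can be the smaller one.

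\section{Performance analysis}

We use the two tasks simulated in Ref.~\cite{degois}. In the \emph{distinguishing test} \cite{almeida}, two states are measured $N$ times each, and the test succeeds if no quantum state lies in both regions. \emph{Entanglement certification} succeeds if the region contains no PPT mixture \cite{jungnitsch}, which proves genuine multipartite entanglement. The sample cost is the least $N$ with success probability at least $1/2$.

For the two qubit measurements, the distance defined by $C_B$ is proportional to
\begin{equation}\label{eq:D}
 D(\rho,\omega)=\Big(2^{-q}\sum_{J\subseteq\{1,\dotsc,q\}}\norm{\rho_J-\omega_J}_{\rm HS}^2\Big)^{1/2},
\end{equation}
where $\rho_J$ is the marginal on the qubits in $J$. All three benchmark pairs of Ref.~\cite{degois} have $D^2\to1/2$. For fixed $\delta\le1/10$ and any pair with $D$ bounded below by a positive constant, the distinguishing cost of $C_B$ is $\Theta(b^q)$, with $b$ given in Table~\ref{tab:bases}. For a W state mixed with a fixed fraction of white noise, the cost of entanglement certification is $b^q$ up to a polynomial factor (Corollary~\ref{cor:tasks}).

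\begin{table}[h]
\begin{tabular}{llcc}\toprule
 & radius of $C_B$ & Pauli bases & \ local SIC\\\midrule
 (i) & $N\epsilon^2$ between two constants larger than $1$, as in Eq.~\eqref{eq:original} & $3$ & $3$\\
 (ii) & best valid data-independent radius & $\sqrt{21/8}$ & $\sqrt3$\\
 (iii) & best valid radius of any kind & $3/2$ & $3/2$\\\bottomrule
\end{tabular}
\caption{Base $b$ of the sample cost. Each entry is both an upper and a lower bound.}
\label{tab:bases}
\end{table}

Row (i) shows that a partial improvement does not change the rate: with $N\epsilon^2=1.01$ the cost is still of order $3^q$. Row (ii) is attained by Eq.~\eqref{eq:tight}. It separates Pauli bases from local SIC measurements, for which the original regions have identical semiaxes. Row (iii) is attained by Eq.~\eqref{eq:adaptive}. For comparison, the spectral-norm region \cite{guta,degois} for Pauli bases has radius above one until $N$ is of order $q\,3^q$.

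For structured measurements, the tightened sphere is optimal among all regions. At fixed $\delta\le1/10$, and for a true state of rank at most $r$, all states in $C_A$ with slack $\tau_\delta$ lie within trace-norm distance $\gamma$ of it, with probability $1-\delta$, after
\begin{equation}
 N=O(dr^2/\gamma^2)
\end{equation}
samples (Theorem~\ref{thm:structured}). The rank does not enter the construction. For small $\gamma$, this matches the lower bound for arbitrary single-copy protocols \cite{nayak}. The original radius needs $\Omega(d^2r/\gamma^2)$ samples for large $d$ and $r\le d/2$, and the guarantee of Ref.~\cite{guta} for general 2-designs has an additional factor $\log d$.

\section{Conclusions}

We have determined how much can be gained by changing only the radius of the ellipsoid $C_B$, for its distinguishing benchmarks and for the certification of noisy W states. The saving is exponential in the number of qubits, and it appears only when the leading constant is exactly right.

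The lower bounds in Table~\ref{tab:bases} concern this centre and shape. They do not restrict other regions, and a test designed for one known pair of states can be far cheaper. Our upper bounds do not address entanglement certification for GHZ states. We have also kept $\delta$ fixed and have not optimised the constants in Eq.~\eqref{eq:adaptive}, so Eq.~\eqref{eq:tight} is the rule intended for systems of a few qubits.

\appendix

\section{Confidence regions from second moments}

Section~\ref{ap:moments} treats the squared error for an arbitrary measurement. Section~\ref{ap:rankone} provides a spectral-norm estimate, which we later use to control all states in a region simultaneously.

\subsection{Fluctuations of the squared error}\label{ap:moments}

Let $a_1,\dotsc,a_N$ be the outcomes, $X_i=Z_{a_i}-\rho$, and $\xi=\hat\rho-\rho=\frac1N\sum_iX_i$. We write $\Gamma\colon A\mapsto\E[\ip{X_1}AX_1]$ for the covariance operator. An operator $\omega$ lies in $C(\tau)$ exactly when
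\[
 U(\omega)\coloneqq N\norm{\omega-\hat\rho}^2-\hat\sigma^2\le\tau .
\]
With $\Delta=\omega-\rho$, expanding the squares gives
\begin{align}
 U(\omega)&=U(\rho)+N\norm\Delta^2-2N\ip\Delta\xi,\label{eq:Uomega}\\
 U(\rho)&=-\norm\rho^2-2\ip\rho\xi+\frac2N\sum_{i<j}\ip{X_i}{X_j}.\label{eq:Urho}
\end{align}
The second-moment operator of $Z_{a_1}$ is $\Gamma+\rho\ip\rho\cdot$, and $\Phi(\rho)$ is the trace of its square. Hence
\begin{equation}\label{eq:phigamma}
 \Phi(\rho)=\tr\Gamma^2+2\ip\rho{\Gamma\rho}+\norm\rho^4 .
\end{equation}

\begin{theorem}\label{thm:valid}
For every measurement, state $\rho$ and $N\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $\E[U(\rho)^2]\le2\Phi(\rho)$, and $\prob{\rho\in C(\tau_\delta)}\ge1-\delta$.
\item[(b)] Every valid rule has $\tau\ge-\sqrt{2\Phi/\delta}$ with probability at least $1-2\delta$.
\item[(c)] Let $\omega$ and $\tau$ be nonrandom, with $\tau\ge200\sqrt\Phi$ and $N\norm{\omega-\rho}^2\le\tau/2$. Then $\prob{\omega\in C(\tau)}\ge5/6$.
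\end{enumerate}
\end{theorem}

\begin{proof}
The variables $\ip\rho{X_i}$ and $\ip{X_i}{X_j}$, $i<j$, are centred and pairwise uncorrelated. By Eqs.~\eqref{eq:Urho} and \eqref{eq:phigamma},
\[
 \E[U(\rho)^2]=\norm\rho^4+\frac4N\ip\rho{\Gamma\rho}+\frac{2(N-1)}N\tr\Gamma^2\le2\Phi(\rho).
\]
Since $\E U(\rho)\le0$, Cantelli's inequality gives $\prob{U(\rho)>\tau_\delta}\le2\Phi/(2\Phi+\tau_\delta^2)=\delta$. This is (a). For (b), each of the events $\tau\ge U(\rho)$ and $U(\rho)\ge-\sqrt{2\Phi/\delta}$ fails with probability at most $\delta$.

For (c), the largest eigenvalue of $\Gamma$ is at most $\sqrt\Phi$, so
\begin{equation}\label{eq:linear}
 \E\big[(N\ip\Delta\xi)^2\big]=N\ip\Delta{\Gamma\Delta}\le N\norm\Delta^2\sqrt\Phi .
\end{equation}
If $U(\omega)>\tau$, then $U(\rho)>\tau/4$ or $-2N\ip\Delta\xi>\tau/4$. By Chebyshev's inequality this has probability at most $32\Phi/\tau^2+32\sqrt\Phi/\tau<1/6$.
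\end{proof}

\subsection{Sums of rank-one projections}\label{ap:rankone}

The matrix Bernstein inequality gives the next lemma with additional factors of $\log d$, which would be enough for the bases in Table~\ref{tab:bases}. We avoid these factors so that our bounds match up to constants. Related logarithm-free estimates under higher moment assumptions appear in Refs.~\cite{tikhomirov,abdalla} and are applied to tomography in Ref.~\cite{zhao}. The proof is a variant of the barrier method \cite{bss,sv}.

\begin{lemma}\label{lem:rankone}
Let $\Pi_k=\dyad{\phi_k}$ be independent, identically distributed rank-one projections that take finitely many values, and let $\mu=\E\Pi_1$. If $\norm\mu_\infty\le v$ and $\E\abs{\braket{\phi_1|\phi_2}}^4\le v^2$, then
\[
 \E\norm[\Big]{\sum_{k=1}^N(\Pi_k-\mu)}_\infty\le32+24\sqrt{Nv}.
\]
\end{lemma}

\begin{proof}
Let $\zeta_k$ be independent uniform signs and let $1/\theta=8+3\sqrt{Nv}$. Starting from $Y_0=\eye$, define
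\[
 G_k=(Y_{k-1}^{-1}+7\theta^2\mu)^{-1},\qquad
 g_k=\bra{\phi_k}G_k\ket{\phi_k},\qquad
 Y_k^{-1}=G_k^{-1}-\theta\zeta_k\chi_k\Pi_k,
\]
where $\chi_k=1$ if $g_k\le2$ and $\chi_k=0$ otherwise. Since $\theta\chi_kg_k\le1/4$, all $Y_k$ are positive definite. Put $B_k=G_k\Pi_kG_k$, so that $0\preccurlyeq B_k\preccurlyeq g_kG_k$. The Sherman--Morrison formula and the inequality $(\eye-A)^{-1}\succcurlyeq\eye+A$ for $A\prec\eye$ give
\begin{equation}\label{eq:step}
 Y_k=G_k+s_kB_k,\quad s_k=\frac{\theta\zeta_k\chi_k}{1-\theta\zeta_k\chi_kg_k},
 \qquad\text{and}\qquad
 Y_{k-1}\succcurlyeq G_k+7\theta^2\,\E_{k-1}B_k .
\end{equation}
Here $\E_{k-1}$ conditions on the first $k-1$ steps. The average over $\zeta_k$ alone satisfies $\E_\zeta s_k\le\frac{32}{15}\theta^2$ and $\E_\zeta s_k^j\ge0$ for all $j\ge1$. In particular, $\E_{k-1}Y_k\preccurlyeq Y_{k-1}$.

We next show that $F(Y_k)$ is a supermartingale, where
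\[
 F(Y)=\E_{\phi,\phi'}\abs{\bra\phi Y\ket{\phi'}}^4
 =\tr[\mathcal T(Y\otimes Y)\mathcal T(Y\otimes Y)],
 \qquad \mathcal T=\E[\Pi_1\otimes\Pi_1],
\]
and $\phi,\phi'$ are independent copies of $\phi_1$. The symmetric four-linear form of $F$ is nonnegative on positive semidefinite arguments, and hence monotone in each of them. Let $F_j$ be its value on $j$ copies of $B_k$ and $4-j$ copies of $G_k$. Then $0\le F_j\le g_k^{j-1}F_1$ for $j\ge1$. If $\chi_k=1$, it follows that
\[
 \E_\zeta F(Y_k)-F(G_k)\le F_1\sum_{j=1}^4\binom4jg_k^{j-1}\E_\zeta s_k^j
 =F_1\frac{\E_\zeta(1-\theta\zeta_kg_k)^{-4}-1}{g_k}\le26\theta^2F_1 .
\]
The last step uses $\E_\zeta(1-\zeta x)^{-4}\le1+13x^2$ for $0\le x\le1/4$. It suffices to check this at $x=1/4$, because the left side is an even power series with nonnegative coefficients. The bound $26\theta^2F_1$ holds trivially if $\chi_k=0$. On the other hand, Eq.~\eqref{eq:step} gives $F(Y_{k-1})\ge F(G_k)+28\theta^2\,\E_{k-1}F_1$. This proves the supermartingale property, and therefore
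\[
 \E F(G_k)\le\E F(Y_{k-1})\le F(\eye)\le v^2 .
\]

Now let $\psi$ be a further independent copy of $\phi_1$. Given $\psi$, the sequence $\bra\psi Y_k\ket\psi$ is a supermartingale that starts at $1$. As $\abs{s_k}\le4\theta/3$, its martingale part has second moment, averaged over $\psi$, at most
\[
 \sum_{k=1}^N\E\big[s_k^2\abs{\bra\psi G_k\ket{\phi_k}}^4\big]\le\tfrac{16}9N\theta^2v^2 .
\]
The vector $\phi_k$ is independent of $Y_{k-1}\succcurlyeq G_k$, so Chebyshev's inequality gives
\[
 \prob{\chi_k=0}\le\prob{\bra\psi Y_{k-1}\ket\psi>2}\le\tfrac{16}9N\theta^2v^2 .
\]
The omitted terms $\zeta_k(1-\chi_k)\Pi_k$ are martingale differences. Their sum thus has expected Hilbert--Schmidt norm at most $\frac43N\theta v$. For the remaining terms, $Y_N^{-1}\succ0$ means $\sum_k\zeta_k\chi_k\Pi_k\prec\eye/\theta+7N\theta\mu$. Hence the positive part of the largest eigenvalue of $\sum_k\zeta_k\Pi_k$ has mean at most
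\[
 1/\theta+9N\theta v\le8+6\sqrt{Nv}.
\]
Passing to the spectral norm costs a factor $2$ by sign symmetry. The symmetrisation inequality $\E\norm{\sum_k(\Pi_k-\mu)}_\infty\le2\,\E\norm{\sum_k\zeta_k\Pi_k}_\infty$ costs another.
\end{proof}

\section{Constants for specific measurements}\label{ap:constants}

We now evaluate $\Phi$ and the parameter $v$ of Lemma~\ref{lem:rankone}, and find the optimal data-independent radius for Pauli bases. For the Hilbert--Schmidt norm, second moments like $\Phi$ are familiar from purity estimation \cite{elben,stricker}.

\subsection{Pauli bases and local SIC measurements}\label{ap:local}

On each qubit, the effects are $2/n$ times the projections onto $n$ Bloch vectors $\vec x$. These form an octahedron ($n=6$) for Pauli bases and a regular tetrahedron ($n=4$) for the SIC measurement. An outcome $a$ corresponds to a product projection $\Pi_a=\bigotimes_j\pi_j$, and $Z_a=\bigotimes_j(3\pi_j-\eye)$ \cite{guta,degois}. We scale the norm of $C_B$ as
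\begin{equation}\label{eq:bnorm}
 \norm A^2=n^q\norm{MA}_2^2=\sum_P3^{-\abs P}\tr(PA)^2=(2/3)^q\sum_J\tr(A_J^2).
\end{equation}
Here $P$ runs over the Pauli strings, $\abs P$ is the weight of $P$, and $A_\emptyset=\tr A$. Equation~\eqref{eq:bnorm} and the identities
\begin{equation}\label{eq:kernel}
 \ip A{Z_a}=2^q\tr(A\Pi_a),\qquad
 \ip{Z_a}{Z_{a'}}=\prod_j(1+3c_j),\qquad c_j=\vec x_j\cdot\vec x_j',
\end{equation}
are immediate for one qubit and extend to tensor products by bilinearity. With $\Lambda=(4/3)^q$, all states satisfy
\begin{equation}\label{eq:sizes}
 \norm\rho^2\le\Lambda,\qquad
 \norm{\rho-\eye/d}^2=\norm\rho^2-1\le\Lambda,\qquad
 \norm{\rho-\omega}^2=\Lambda D(\rho,\omega)^2 .
\end{equation}

\begin{lemma}\label{lem:product}
Let $h\colon[-1,1]\to[0,\infty)$ attain its maximum at $1$. For two independent outcomes from the same state, $\E\prod_jh(c_j)\le m(h)^q$, with equality for pure product states. Here
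\[
 m(h)=\tfrac29h(1)+\tfrac19h(-1)+\tfrac23h(0)\ \ \text{(Pauli)},\qquad
 m(h)=\tfrac13h(1)+\tfrac23h(-\tfrac13)\ \ \text{(SIC)}.
\]
\end{lemma}

\begin{proof}
For one qubit, let $\alpha$ and $\beta$ be the uniform averages of $h(c)$ and $c\,h(c)/3$ over all pairs of outcomes. The assumption on $h$ gives $0\le\beta\le\alpha$, and one checks that $\alpha+\beta=m(h)$. Let $P_1,P_2,P_3$ be the Pauli matrices and $\mathbb S$ the swap. By the symmetry of the polyhedra,
\[
 \sum_{a,a'}h(\vec x_a\cdot\vec x_{a'})\,E_a\otimes E_{a'}
 =\alpha\eye+\beta\sum_lP_l\otimes P_l=(\alpha-\beta)\eye+2\beta\,\mathbb S .
\]
Thus $\E\prod_jh(c_j)=\sum_J(\alpha-\beta)^{q-\abs J}(2\beta)^{\abs J}\tr\rho_J^2$. Each purity is at most $1$, with equality for pure product states.
\end{proof}

The choices $h=(1+3c)^2$ and $h=(1+9c)^2/4$ give the qubit entries of Table~\ref{tab:phi} for $C_B$ and $C_A$, respectively. The choice $h=(1+c)^2/4$ bounds $\E[\tr(\Pi_a\Pi_{a'})^2]$ by $(7/18)^q$ for Pauli bases and by $(11/27)^q$ for the SIC measurement. Both are at most $(4/9)^q$. Moreover,
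\[
 \mu=\E\Pi_a=3^{-q}\sum_J\rho_J\otimes\eye\preccurlyeq(2/3)^q\,\eye .
\]
So Lemma~\ref{lem:rankone} applies with $v=(2/3)^q$. Let $\Xi=\frac{2^q}N\sum_i(\Pi_{a_i}-\mu)$. By Eq.~\eqref{eq:kernel}, $\ip A\xi=\tr(A\Xi)$. With $w$ from Eq.~\eqref{eq:adaptive}, we obtain
\begin{equation}\label{eq:noise}
 \E\norm\Xi_\infty\le w,\qquad
 \abs{\ip{\omega-\rho}\xi}\le2\norm\Xi_\infty\quad\text{for all states }\omega .
\end{equation}

\subsection{The optimal data-independent radius for Pauli bases}

We need the distribution of $U(\rho)$ when $N$ is exponentially smaller than the number of settings. We follow the martingale approach to degenerate $U$-statistics of Ref.~\cite{hall}. Its fourth-moment condition fails in part of our range, so we use moments of order $9/4$.

\begin{lemma}\label{lem:clt}
Consider $C_B$ with Pauli bases and fix $\kappa>0$. As $q\to\infty$, the distribution of $U(\rho)/\sqrt{2\Phi(\rho)}$ converges to the standard normal one, uniformly over $N\ge(3/2)^q/21$ and over states with $\Phi(\rho)\ge\kappa\Phi$.
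\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence of admissible pairs $(N,\rho)$. From $p_a\le3^{-q}$ and Eqs.~\eqref{eq:bnorm} and \eqref{eq:kernel},
\[
 \ip A{\Gamma A}\le3^{-q}4^q\sum_a\tr(A\Pi_a)^2=2^q\norm A^2 .
\]
Hence $\ip\rho{\Gamma\rho}\le(8/3)^q$ and $\norm\rho^4\le(16/9)^q$, and both are $o(\Phi)$. The first two terms in Eq.~\eqref{eq:Urho} are therefore negligible, and $\Psi\coloneqq\tr\Gamma^2=(1+o(1))\Phi(\rho)$. In particular,
\begin{equation}\label{eq:small}
 \frac{4^q}\Psi+\frac{6^q}{N\Psi}=O\big((6/7)^q\big).
\end{equation}
For one qubit, $\sum_{a'}(1+3\vec x\cdot\vec x_{a'})^2E_{a'}=4\eye+2\sum_lx_lP_l\preccurlyeq6\eye$. Thus $\ip{Z_a}{\Gamma Z_a}\le6^q$ for every outcome, and
\begin{equation}\label{eq:six}
 \ip{X_i}{\Gamma X_i}\le4\cdot6^q,\qquad \E\ip{X_i}{\Gamma X_i}=\Psi .
\end{equation}

Write $\sum_{i<j}\ip{X_i}{X_j}=\sum_je_j$ with $e_j=\ip{S_{j-1}}{X_j}$ and $S_j=\sum_{i\le j}X_i$. The $e_j$ are martingale differences with total variance $s^2=\binom N2\Psi$. We use the martingale central limit theorem \cite[Cor.~3.1]{hallheyde}. It shows that $\sum_je_j/s$ is asymptotically standard normal if the sum $V$ of the conditional variances obeys $V/s^2\to1$ in probability and $\sum_j\E\abs{e_j}^p/s^p\to0$ for some $p>2$.

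Here $V=\sum_j\ip{S_{j-1}}{\Gamma S_{j-1}}$ has mean $s^2$. Each summand has variance at most
\[
 N\,\E\big[\ip{X_1}{\Gamma X_1}^2\big]+2N^2\tr\Gamma^4\le4N6^q\Psi+2N^24^q\Psi .
\]
The variance of $V$ is at most $N^2$ times this, which is $o(s^4)$ by Eq.~\eqref{eq:small}.

For the second condition, take $p=9/4$. Rosenthal's inequality \cite[Thm.~2.12]{hallheyde}, applied conditionally on $X_j$, gives
\[
 \E\abs{e_j}^p=O\Big(N^{p/2}\,\E\big[\ip{X_1}{\Gamma X_1}^{p/2}\big]+N\,\E\abs{\ip{X_1}{X_2}}^p\Big).
\]
By Eq.~\eqref{eq:six}, the first term contributes $O\big((6^q/N\Psi)^{p/2-1}\big)=o(1)$ to $\sum_j\E\abs{e_j}^p/s^p$. For the second term, conditional expectations contract the $L^p$ norm, so Lemma~\ref{lem:product} gives
\[
 \E\abs{\ip{X_1}{X_2}}^p\le4^p\,\E\abs{\ip{Z_{a_1}}{Z_{a_2}}}^p\le4^pm^q,
 \qquad m=\frac{2\cdot4^p+2^p+6}9<6.23 .
\]
Its contribution is $O\big(m^q/(N^{1/4}\Psi^{9/8})\big)$. This tends to zero because $(3/2)^{1/4}(14/3)^{9/8}>6.25$. Finally, $2s/N=(1+o(1))\sqrt{2\Phi(\rho)}$, and Eq.~\eqref{eq:Urho} gives the claim.
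\end{proof}

\begin{theorem}\label{thm:exact}
Consider $C_B$ with Pauli bases and fix $0<\delta<1/2$. As $q\to\infty$, uniformly in $N\ge(3/2)^q/21$, the smallest valid data-independent slack is $(z_\delta+o(1))\sqrt{2\Phi}$, where $\Phi=(14/3)^q$.
\end{theorem}

\begin{proof}
Let $\tau=z\sqrt{2\Phi}$ with $z$ fixed. If $z<z_\delta$, Lemma~\ref{lem:clt} shows that a pure product state is missed with probability above $\delta$ for large $q$. If $z>z_\delta$, put $\kappa=\delta z^2$. States with $\Phi(\rho)<\kappa\Phi$ are missed with probability at most $\delta$, by Theorem~\ref{thm:valid}(a) and Chebyshev's inequality. For all other states, Lemma~\ref{lem:clt} gives $\prob{U(\rho)>\tau}\le\mathbb P[U(\rho)>z\sqrt{2\Phi(\rho)}]<\delta$ for large $q$.
\end{proof}

\subsection{Structured measurements}\label{ap:structured}

A structured measurement has $n$ effects $E_a=\frac dn\Pi_a$, where the rank-one projections $\Pi_a$ obey $\frac1n\sum_a\Pi_a\otimes\Pi_a=(\eye+\mathbb S)/(d(d+1))$. Then $Z_a=(d+1)\Pi_a-\eye$, $\sigma^2=d^2+d-1$, and $\mu=(\eye+\rho)/(d+1)$. Also,
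\[
 n\sum_ap_a^2=\frac{d(1+\tr\rho^2)}{d+1}\le\frac{2d}{d+1}.
\]
For any symmetric array $k_{ab}\ge0$, the inequality $2p_ap_b\le p_a^2+p_b^2$ gives
\[
 \sum_{a,b}p_ap_bk_{ab}\le\frac{2d}{d+1}\max_a\frac1n\sum_bk_{ab}.
\]
For $k_{ab}=\tr(Z_aZ_b)^2$, the average over $b$ is $d^2+2d-2/d$. Hence $\Phi\le2d(d+1)\le3d^2$. For $k_{ab}=\tr(\Pi_a\Pi_b)^2$, the average is $2/(d(d+1))$. So Lemma~\ref{lem:rankone} applies with $v=2/(d+1)$, and
\begin{equation}\label{eq:xistructured}
 \E\norm\xi_\infty=O\big(\sqrt{d/N}\big)\qquad\text{for }N\ge d .
\end{equation}

\section{Performance analysis}

Section~\ref{ap:rules} proves upper and lower bounds for each row of Table~\ref{tab:bases}. Section~\ref{ap:tasks} applies them to the two tasks, and Section~\ref{ap:rank} treats structured measurements.

\subsection{Three kinds of radius}\label{ap:rules}

\begin{theorem}\label{thm:main}
Consider $C_B$ with Pauli bases or the local SIC measurement. Fix $0<\delta\le1/10$ and one of the following classes of rules, with $b$ as in Table~\ref{tab:bases}:
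\begin{enumerate}
\item[(i)] data-independent rules with $\eta_0\le\tau/4^q\le\eta_1$, for fixed $0<\eta_0\le\eta_1$;
\item[(ii)] valid data-independent rules;
\item[(iii)] all valid rules.
\end{enumerate}
There are constants $c_0,c_1,q_0>0$, depending only on $\delta$ and the class, such that the following hold for $q\ge q_0$.
\begin{enumerate}
\item[(a)] Take any rule in class (i), the rule \eqref{eq:tight} in class (ii), or the rule \eqref{eq:adaptive} in class (iii). This rule is valid. If $0<\gamma\le1$ and $N\ge c_1b^q/\gamma^4$, then for every $\rho$, with probability at least $1-\delta$, all states $\omega$ in the region satisfy $D(\omega,\rho)\le\gamma$.
\item[(b)] Take any rule in the class and any two states $\rho_1,\rho_2$. If $N\le c_0b^q$, then with probability at least $3/5$ the two regions contain a common fully separable state.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
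In all classes $b\ge3/2$. For $N\ge b^q$, the definition of $w$ thus gives
\[
 w\le56\,\Lambda\sqrt{b^q/N}.
\]

In class (ii) we have $\sqrt\Phi=\Lambda b^q$. In class (i) we have $4^q=\Lambda b^q$ and $\sqrt\Phi=o(4^q)$. In both cases the rule is valid for large $q$ by Theorem~\ref{thm:valid}(a), and $\tau+\sqrt\Phi=O(\Lambda b^q)$. By Eqs.~\eqref{eq:Uomega}, \eqref{eq:sizes} and \eqref{eq:noise}, every state $\omega\in C(\tau)$ satisfies
\[
 \Lambda D(\omega,\rho)^2\le\frac{\tau+\abs{U(\rho)}}N+4\norm\Xi_\infty .
\]
With probability at least $1-\delta$, both $\abs{U(\rho)}\le2\sqrt{\Phi/\delta}$ and $\norm\Xi_\infty\le2w/\delta$. Then $D(\omega,\rho)^2=O(\sqrt{b^q/N})$, as required.

In class (iii), Eq.~\eqref{eq:noise} shows that every state $\omega$ obeys
\begin{equation}\label{eq:compare}
 \norm{\omega-\hat\rho}^2-\norm{\rho-\hat\rho}^2\ge\Lambda D(\omega,\rho)^2-4\norm\Xi_\infty .
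\end{equation}
Assume $\norm\Xi_\infty\le w/\delta$, which holds with probability at least $1-\delta$ for every $N$. Applying Eq.~\eqref{eq:compare} to the minimiser in Eq.~\eqref{eq:adaptive} shows that $\rho$ is in the region. For any state $\omega$ in the region, the left side of Eq.~\eqref{eq:compare} is at most $4w/\delta$. Hence $D(\omega,\rho)^2\le8w/(\delta\Lambda)=O(\sqrt{b^q/N})$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Class (i).} If $N\le\eta_03^q/2$, then $N\norm{\rho_l-\eye/d}^2\le N\Lambda\le\tau/2$ for $l=1,2$. For large $q$ also $\tau\ge200\sqrt\Phi$. By Theorem~\ref{thm:valid}(c), both regions contain $\eye/d$ with probability at least $2/3$.

\emph{Class (iii).} Let $\omega$ be the equal mixture of the two product projections observed in the first sample of each run. This state is fully separable. By Eq.~\eqref{eq:kernel}, every sample contributes a nonnegative amount to $\ip\omega{\hat\rho_l}$, and the first contributes at least $2^q/(2N)$. Likewise, $\ip{\rho_l}{\hat\rho_l}$ is nonnegative, and its mean is at most $\Lambda$. It therefore exceeds $10\Lambda$ with probability at most $1/10$. Outside this event,
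\[
 \norm{\omega-\hat\rho_l}^2-\norm{\rho_l-\hat\rho_l}^2
 \le\norm\omega^2-2\ip\omega{\hat\rho_l}+2\ip{\rho_l}{\hat\rho_l}
 \le21\Lambda-\frac{2^q}N .
\]
For $N\le(3/2)^q/21$ the right side is not positive. A region that contains $\rho_l$ then also contains $\omega$, however its radius was chosen. This happens in both runs with probability at least $1-2\delta-2/10\ge3/5$.

\emph{Class (ii), local SIC.} Here $\ip{Z_a}{Z_{a'}}=4^q\delta_{a,a'}$ and $\ip{\eye/d}{Z_a}=1$. Hence
\[
 \norm{\eye/d-\hat\rho}^2=4^q\sum_af_a^2-1\ge4^q/N-1,
\]
with equality if no outcome is repeated. A valid data-independent squared radius is at least this minimum, since otherwise $\eye/d$ would never be covered. So the region contains $\eye/d$ whenever no outcome is repeated. For every state, $\sum_ap_a^2=\Phi(\rho)/16^q\le3^{-q}$. If $N\le3^{q/2}/2$, each run has a repetition with probability at most $\binom N23^{-q}\le1/8$.

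\emph{Class (ii), Pauli bases.} By the bound for class (iii), we may assume $N\ge(3/2)^q/21$. We apply Theorem~\ref{thm:exact} at the levels $0.1$ and $0.15$. Since $z_{0.1}>1.25$, every valid rule has $\tau\ge1.25\sqrt{2\Phi}$ for large $q$. Since $z_{0.15}<1.1$, every state satisfies $U(\rho)\le1.1\sqrt{2\Phi}$ with probability at least $0.85$.

The condition $N\le c_0b^q$ means $N\Lambda\le c_0\sqrt\Phi$. By Eqs.~\eqref{eq:Uomega}, \eqref{eq:linear} and \eqref{eq:sizes},
\[
 \E\abs{U(\eye/d)-U(\rho)}\le(c_0+2\sqrt{c_0})\sqrt\Phi .
\]
For small enough $c_0$, this difference exceeds $0.15\sqrt{2\Phi}$ with probability at most $0.05$. Each region then contains $\eye/d$ with probability at least $0.8$, and both do with probability at least $3/5$.
\end{proof}

\subsection{Distinguishing power and entanglement certification}\label{ap:tasks}

Write $\mathcal D_t(\psi)=t\dyad\psi+(1-t)\eye/d$. Let $\ket{\rm GHZ}$ be the equal superposition of $\ket{0\dotsc0}$ and $\ket{1\dotsc1}$, and $\ket{\rm W}$ that of all basis states with a single $1$. A PPT mixture is a convex combination of states, each of which has a positive partial transpose across some bipartition.

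\begin{corollary}\label{cor:tasks}
Under the assumptions of Theorem~\ref{thm:main}, the following bounds hold as $q\to\infty$. The lower bounds apply to every rule in the class, and the upper bounds to the rules in part (a).
\begin{enumerate}
\item[(a)] For fixed $D_0>0$, the distinguishing cost of any pair with $D(\rho_1,\rho_2)\ge D_0$ is $\Theta(b^q)$. This includes the benchmark pairs of Ref.~\cite{degois}: $\mathcal D_{1/2}(0\dotsc0)$ and $\mathcal D_{1/2}(1\dotsc1)$; GHZ and W; GHZ and $\eye/d$.
\item[(b)] For fixed $0<t\le1$, the cost of entanglement certification for $\mathcal D_t({\rm W})$ is $\Omega(b^q)$ and $O(q^{12}b^q)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both lower bounds follow from Theorem~\ref{thm:main}(b). For the upper bound in (a), take $\gamma=D_0/3$. With probability at least $1-4\delta\ge3/5$, both regions cover their true states and share no state. For the benchmark pairs, let $2\le\abs J<q$ and $x=\abs J/q$. The squared distances of the marginals on $J$ are, respectively,
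\[
 \tfrac12,\qquad (x-\tfrac12)^2+x^2+\tfrac14,\qquad \tfrac12-2^{-\abs J}.
\]
So $D^2\to1/2$ in all three cases.

For the upper bound in (b), it suffices to show that $D(\omega,\rho)=\Omega(q^{-3})$ for $\rho=\mathcal D_t({\rm W})$ and every PPT mixture $\omega$. Let $\hat n=\sum_j\dyad1_j$ and
\[
 H=(\hat n-\eye)^2+\frac1q\sum_{i<j}(\eye-\mathbb S_{ij}).
\]
Both terms are positive semidefinite and commute with $\hat n$. On the subspace $\hat n=1$, the second term equals $\eye-\dyad{\rm W}$. Hence $H\ket{\rm W}=0$ and $H\succcurlyeq\eye-\dyad{\rm W}$. Across any bipartition, the largest eigenvalue of the partial transpose of $\dyad{\rm W}$ is the largest squared Schmidt coefficient, which is at most $1-1/q$. It follows that $H-\eye/q$ has nonnegative expectation on PPT mixtures.

The local filter $T=2^{-\hat n/2}$ preserves the cone of PPT mixtures. Therefore $Q=T(H-\eye/q)T$ satisfies
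\[
 \tr(Q\omega)\ge0,\qquad \bra{\rm W}Q\ket{\rm W}=-\frac1{2q}.
\]
The norm dual to Eq.~\eqref{eq:bnorm} is given by $\norm Q_*^2=4^{-q}\sum_P3^{\abs P}\tr(PQ)^2$. It is multiplicative on tensor products, and its square is $3/4$ for the one-qubit operator $\operatorname{diag}(1,1/2)$. The operator $H-\eye/q$ is a sum of $O(q^2)$ bounded terms that act on at most two qubits each. Thus $\norm Q_*=O(q^2\Lambda^{-1/2})$. Since $\norm{\eye/d}=1$, for large $q$ we get
\[
 \norm Q_*\norm{\omega-\rho}\ge\tr[Q(\omega-\rho)]\ge\frac t{2q}-\norm Q_*\ge\frac t{4q}.
\]
By Eq.~\eqref{eq:sizes}, this is the required bound on $D$.
\end{proof}

\subsection{Rank adaptivity for structured measurements}\label{ap:rank}

\begin{theorem}\label{thm:structured}
Consider $C_A$ with a structured measurement and a data-independent slack $\tau\ge0$.
\begin{enumerate}
\item[(a)] If $\rho$ has rank at most $r$, then with probability at least $1-\delta$ all states $\omega\in C(\tau)$ satisfy
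\[
 \norm{\omega-\rho}_1^2\le c_\delta\,\frac{r(\tau+rd)}N,
\]
where $c_\delta$ depends only on $\delta$.
\item[(b)] Let $\tau\ge350d$ and let $\rho$ be maximally mixed on a subspace of dimension $r\le d/2$. With probability at least $5/6$, the region contains a state with $\norm{\omega-\rho}_1^2=\min(4,r\tau/N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is trivial for $N<d$, so let $N\ge d$. The traceless operator $\Delta=\omega-\rho$ has at most $r$ negative eigenvalues, so $\norm\Delta_1^2\le4r\norm\Delta_{\rm HS}^2$. For $\omega\in C(\tau)$, Eq.~\eqref{eq:Uomega} gives
\[
 \norm\Delta_1^2\le4r\,\frac{\tau+\abs{U(\rho)}}N+8r\norm\Delta_1\norm\xi_\infty,
 \quad\text{hence}\quad
 \norm\Delta_1^2\le8r\,\frac{\tau+\abs{U(\rho)}}N+64r^2\norm\xi_\infty^2 .
\]
Now apply Markov's inequality, using $\E[U(\rho)^2]\le6d^2$ and Eq.~\eqref{eq:xistructured}.

For (b), let $\rho'$ be maximally mixed on an orthogonal subspace of dimension $r$. Put $\omega=(1-y)\rho+y\rho'$, where $y>0$ and $4y^2=\min(4,r\tau/N)$. Then $\norm{\omega-\rho}_1=2y$ and $N\norm{\omega-\rho}_{\rm HS}^2=2Ny^2/r\le\tau/2$. Since $350d\ge200\sqrt\Phi$, Theorem~\ref{thm:valid}(c) applies.
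\end{proof}

The slack $\tau_\delta=O(d)$ therefore reaches accuracy $\gamma$ with $O(dr^2/\gamma^2)$ samples. The original slack exceeds $3d^2$, so for large $d$, $r\le d/2$ and $\gamma\le1$ it needs $\Omega(d^2r/\gamma^2)$ samples.

For optimality we use Theorem~1.1 of Ref.~\cite{nayak}. For $\gamma$ below a universal constant, any single-copy protocol that estimates all states of rank at most $r$ to trace-norm error $\gamma$ with probability $2/3$ needs $\Omega(dr^2/\gamma^2)$ samples, even if it is adaptive. Suppose that a valid region, with probability $1-\delta$, contains only states within distance $\gamma$ of the true one. Picking any state in it gives such an estimator when $\delta\le1/6$. Hence no region of any shape improves on the tightened sphere by more than a constant factor in this sample cost.

\end{document}
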